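# Sharp bounds on the slowdown of deterministic SQP methods with or without a penalty function or a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large penalty parameter makes an SQP method creep along the constraints, even where the problem is well conditioned. We determine how much of this slowdown a step acceptance rule can remove. The problems are smooth and equality constrained, with uniformly full rank Jacobians, multiplier estimates bounded by $K$, and objective range at most $D$. We count, over the whole run, the iterations made at locally well conditioned points whose first order residual is at least $\epsilon$. The methods are deterministic and globally convergent. Their steps are bounded and consist of a damped Newton step on the constraints and a downhill tangential step, and their acceptance rule is arbitrary. For large $K$ and small $\epsilon$, the best possible worst-case count is $\Theta(DK\epsilon^{-2})$ for line search steps, and the classical penalty function attains it. It is $\Theta(D\sqrt K\epsilon^{-2})$ when the two components are scaled separately, and a new nonmonotone rule attains it. The sharp order is also found for any fixed number of correction steps.

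**Mathematical subject classification:** 65K05, 90C30, 90C55, 90C60.

**Key words:** equality constrained optimization, SQP, step acceptance, penalty function, filter, lower bounds.

## 1 Introduction

The subject of this paper is the problem
$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, are twice continuously differentiable and the Jacobian of $c$ has full rank.

An SQP method needs a rule for accepting steps. The classical rule asks for a decrease of $f+\rho\|c\|$, with $\rho$ larger than the multipliers [12]. Once $\rho$ is large, only short steps along curved constraints are accepted, even after the region that made it large has been left. Many alternatives have been designed with this defect in mind. They include nonmonotone and flexible penalty parameters [9, 4], the filter of Fletcher and Leyffer [8], trust cylinders [2], funnels [10, 13], and the $h$-set of Zhu and Pu [19]. We ask whether any rule can remove the defect and still guarantee convergence.

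To make the question precise, let $N(\epsilon)$ be the number of iterations made at *regular* points with first order residual at least $\epsilon$. A point is regular if the problem is well conditioned on the unit ball around it (Definition 2). Let $D$ bound the range of $f$. Without constraints, steepest descent with backtracking has $N(\epsilon)=O(D\epsilon^{-2})$, however bad $f$ is elsewhere.

With constraints, let $K$ bound the least-squares multipliers on all of $\mathbb R^n$. We minimize the worst case of $N(\epsilon)$ over all deterministic convergent methods that use the bounded, tangentially downhill steps of Section 2.1. The acceptance rule may use the entire history and derivatives of any order. Under Assumptions A, for $D\ge1$, $\epsilon\le1/20$ and $K\ge C\epsilon^{2-p}$, the answer is as follows.

| Steps | Best possible order of $N(\epsilon)$ |
|---|---|
| line search steps ($p=2$) | $DK\epsilon^{-2}$ |
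| separately scaled normal and tangential steps ($p=2$) | $D\sqrt K\,\epsilon^{-2}$ |
| the same, with $q$ chord corrections ($p=q+2$) or $q$ Newton corrections ($p=2^{q+1}$) | $D\epsilon^{-2}(K\epsilon^{p-2})^{1/p}$ |

The first two rows are attained without knowledge of $K$. In the third row, not knowing $K$ adds $O(D\epsilon^{-2}\log K)$ to our upper bound.

Thus no filter or funnel improves the worst case of the classical penalty function for line search steps. Scaling the two components separately, as in [16, 10, 19], allows a gain of $\sqrt K$ and no more. We also show that a basic implementation of the $h$-set method, if convergent, admits no bound at all in terms of $K$, $D$ and $\epsilon$.

Known complexity results, such as [5, 6], bound the time to the first approximate critical point for particular algorithms, in terms of global constants. The bound in [5, Theorem 1] is linear in the final penalty parameter. We know of no earlier lower bound that covers all acceptance rules. Our lower bound uses a resisting oracle in the sense of [15]. Our algorithm uses a reference value for the merit function, an idea from nonmonotone methods [11, 18]. Tangential steps of the order of the square root of the permitted infeasibility appear in [1], and separate step sizes improve stochastic complexity bounds in [17].

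Section 2 describes the class of methods and the new algorithm. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 concludes.

## 2 The algorithm

**2.1 Step computation.** Write $g=\nabla f$, let $A$ be the Jacobian of $c$, and put
$$A^+=A^T(AA^T)^{-1},\qquad \lambda=-(A^+)^Tg,\qquad \chi=\|g+A^T\lambda\|,\qquad h=\|c\|.$$
Norms are Euclidean, and a subscript $k$ means evaluation at $x_k$. The *residual* is $\chi+h$.

Fix an integer $q\ge0$ and a constant $\kappa_n\ge1$. A *trial point at $x$* is the last point $y=y_q$ of a sequence
$$y_{-1}=x,\qquad y_0=x+t+n_0,\qquad y_i=y_{i-1}+n_i\quad(1\le i\le q)$$
such that, for $0\le i\le q$,
$$A(x)t=0,\qquad g(x)^Tt\le0,\qquad \|y_i-x\|\le1, \tag{2.1}$$
$$A_{(i)}n_i=-\alpha_ic(y_{i-1}),\qquad \alpha_i\in[0,1],\qquad \|n_i\|\le\kappa_n\|A_{(i)}^+A_{(i)}n_i\|. \tag{2.2}$$
There are two choices of $A_{(i)}$, and each determines an *order* $p$.

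- *Chord corrections:* $A_{(i)}=A(x)$ and $p=q+2$. For $q=1$ this is the second order correction [7].
- *Newton corrections:* $A_{(i)}=A(y_{i-1})$ and $p=2^{q+1}$. These are restoration steps, as used in inexact restoration [14].

Since $\alpha_i=0$ is allowed, every $y_i$ is itself a trial point.

**Definition 1.** *A method of order $p$ is a deterministic algorithm that, in iteration $k$, examines finitely many trial points at $x_k$, including their intermediate points, and selects one as $x_{k+1}$. Its only information on $f$ and $c$ consists of their values and derivatives at the points examined so far. It is a line search method if $q=0$ and its trial points also satisfy*
$$\|t\|\ge\alpha_0\chi(x)/\kappa_n. \tag{2.3}$$

Condition (2.3) says that a long normal step cannot accompany a short tangential step.

The lower bounds use Definition 1 only for $n=2$, $m=1$. There it covers line search SQP steps and Byrd–Omojokun steps of length at most one, with bounded and uniformly positive definite matrices $B_k$. Indeed, the term $B_kn_0$ in the tangential subproblem changes its solution by $O(\|n_0\|)$, and this change can be moved into $n_0$.

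We now specify the steps of our algorithm. Fix $\kappa_f\in(0,1]$. Given $x$ and a radius $\Delta\le1/4$, set
$$\alpha=\min\{1,\Delta/\|A^+c\|\},\qquad n_0=-\alpha A^+c, \tag{2.4}$$
with $\alpha=1$ if $c=0$. Compute, by any deterministic procedure, a step $t$ with
$$At=0,\qquad \|t\|\le\Delta,\qquad \tau\triangleq-g^Tt\ge\kappa_f\chi\min\{\chi,\Delta\}. \tag{2.5}$$
If $\alpha=1$, apply the corrections $n_i=-A_{(i)}^+c(y_{i-1})$ for $i=1,\dots,q$, but stop before the first one with $\|n_i\|>2^{-i}\Delta$. The result $y$ is a trial point, and all the $y_i$ lie within $3\Delta$ of $x$. Put $\pi=\tau+\alpha h$.

**2.2 Step acceptance.** We keep a penalty parameter $\rho_k$ and a *credit* $b_k\in[0,1]$. Define
$$R_k=f_k+\rho_kh_k+b_k,\qquad E_k=R_k-f_k.$$
The point $y$ is accepted if
$$f(y)+\rho_kh(y)\le R_k-\pi/4, \tag{2.6}$$
$$h(y)\le\max\{(1-\alpha/2)h_k,\ 1/\rho_k\}. \tag{2.7}$$
Any surplus in (2.6) is kept as credit. The infeasibility that (2.6) tolerates is about $E_k/\rho_k$, so it grows as $f$ decreases. It matters that $\pi$ does not contain $\rho_k$.

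**2.3 The algorithm.** The complete method is the following.

**Algorithm 1.** A two-step SQP algorithm with credit.

**Step 0:** Choose $x_0$. Set $k=0$, $\rho_{-1}=4$, $b_0=0$.

**Step 1:** Stop if $\chi_k+h_k=0$. Let $\rho_k$ be the first of $\rho_{k-1},2\rho_{k-1},4\rho_{k-1},\dots$ that is at least $4\|\lambda_k\|+4$.

**Step 2:** For $\Delta=1/4,1/8,\dots$, compute $y$ as in Section 2.1, until (2.6) and (2.7) hold. Denote the accepted quantities by $x_{k+1},\Delta_k,\alpha_k,\tau_k,\pi_k$.

**Step 3:** Set $b_{k+1}=\min\{1,\ R_k-\pi_k/4-f_{k+1}-\rho_kh_{k+1}\}$. Increase $k$ by one and return to Step 1.

For comparison we use a classical line search method of the type in [12].

**Algorithm 2.** Choose $\rho_k$ as above and put $d_k=-(g_k+A_k^T\lambda_k)-A_k^+c_k$. Set $x_{k+1}=x_k+\alpha d_k$, where $\alpha$ is the largest number $2^{-i}\min\{1,1/\|d_k\|\}$, $i\ge0$, for which $f+\rho_kh$ decreases by at least $\alpha(\chi_k^2+\rho_kh_k)/4$.

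## 3 Global convergence and upper bounds

For $K\ge2$ and $D\ge1$, let $\mathcal P(K,D)$ be the class of problems that satisfy the following conditions.

**Assumptions A**

**A1.** $A$ has full row rank everywhere, and $g$, $A^+$, $\nabla^2f$, $\nabla^2c$ are bounded on $\mathbb R^n$.

**A2.** $\|\lambda(x)\|\le K$ for all $x$.

**A3.** $\sup f-\inf f\le D$.

The bounds in A1 may depend on the problem, and they do not enter our estimates. A method is *convergent* on a problem if $\inf_k(\chi_k+h_k)=0$.

**Definition 2.** *Fix $\kappa\ge2$. A point $x$ is regular if $h(x)\le\kappa$ and the norms of $g$, $A^+$, $\nabla^2f$ and $\nabla^2c$ are at most $\kappa$ on the unit ball around $x$. For $\epsilon\in(0,1]$, we denote by $N(\epsilon)$ the number of indices $k$ such that $x_k$ is regular and $\chi_k+h_k\ge\epsilon$.*

In this section $\gamma$ and $C$ denote small and large positive constants that depend only on $\kappa$, $\kappa_f$ and $q$. They may change from line to line. An *epoch* is a maximal sequence of iterations with the same $\rho_k=\rho$.

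The first lemma collects the Taylor estimates.

**Lemma 1.** *There are constants $C_1$ and $\bar\Delta\le1/4$ with the following property. If $x$ is within $1/4$ of a regular point and $\Delta\le\bar\Delta$, then*
$$f(y)\le f(x)-\tau+\|\lambda\|\alpha h+C_1\Delta^2,\qquad h(y)\le(1-\alpha)h+C_1\Delta^2. \tag{3.1}$$
*If $\alpha=1$, then also $h(y)\le C_1\Delta^p$.*

*Proof.* We have $h(y_0)\le(1-\alpha)h+2\kappa\Delta^2$ and $g^Tn_0=\alpha\lambda^Tc$. A correction has length $\|n_i\|\le\kappa h(y_{i-1})$. A chord correction gives $h(y_i)\le3\kappa\Delta\|n_i\|$, and a Newton correction gives $h(y_i)\le\kappa\|n_i\|^2/2$. Hence, when $\alpha=1$ and $\Delta$ is small, all corrections are applied, their total length is $O(\Delta^2)$, and $h(y)=O(\Delta^p)$. Taylor's theorem for $f$ completes the proof. □

We reduce $\bar\Delta$ so that $C_1\bar\Delta\le1/(4\kappa)$. The next lemma identifies the reasons for a rejection.

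**Lemma 2.** *Let $x_k$ be within $1/4$ of a regular point, and suppose that a radius $\Delta\le\bar\Delta$ is rejected. Then $\alpha=1$ for this radius, and*
$$C_1\rho_k\Delta^p>\min\{1,\ \tfrac34(\tau+E_k)-C_1\Delta^2\}. \tag{3.2}$$

*Proof.* We omit the index $k$. If $\alpha<1$, then $\alpha h\ge\Delta/\kappa\ge4C_1\Delta^2$. So $h(y)\le(1-3\alpha/4)h$, which gives (2.7). Moreover,
$$f(y)+\rho h(y)+\pi/4\le f+\rho h+\alpha h\left(\|\lambda\|+\tfrac12-\tfrac34\rho\right)\le R,$$
and the radius is accepted.

Hence $\alpha=1$. Since $(\|\lambda\|+\frac14)h\le\rho h/4\le E/4$, Lemma 1 yields
$$f(y)+\rho h(y)+\pi/4-R\le-\tfrac34(\tau+E)+C_1\Delta^2+C_1\rho\Delta^p.$$
If (3.2) failed, both (2.6) and (2.7) would hold. □

We now show that the credit makes the steps grow.

**Lemma 3.** *There is a constant $\mu>0$ with the following property. Let $x_k$ be regular with $\chi_k\ge\epsilon/2$, and put $\sigma_j=\Delta_k+\dots+\Delta_{j-1}$. Consider the block of iterations that starts at $k$ and ends at the first $j$ with $\sigma_{j+1}\ge\mu\epsilon$, or at the end of the epoch if that comes earlier. The block has at most $C(1+(\rho\epsilon^{p-2})^{1/p})$ iterations. If it reaches $\sigma_{j+1}\ge\mu\epsilon$, then the sum of its $\pi_j$ is at least $\gamma\epsilon^2$.*

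*Proof.* The derivative of the projector $I-A^+A$ has norm at most $2\kappa^2$ on the unit ball around $x_k$, so $\chi$ is $C$-Lipschitz there. Iterates of the block are within $3\mu\epsilon$ of $x_k$. For small $\mu$ they are therefore within $1/4$ of $x_k$ and satisfy $\chi_j\ge\epsilon/4$. The last assertion now follows from (2.5).

Put $\nu=\kappa^2+1$. Take $\mu$ so small that $2\mu\le\bar\Delta$ and that, at the iterates of the block, every radius $\Delta\le2\mu\epsilon$ satisfies
$$\tau\ge\kappa_f\epsilon\Delta/4\ge4C_1(1+\nu)\Delta^2. \tag{3.3}$$
Let $j$ be an iteration of the block other than the last. Then $\Delta_j<\mu\epsilon$, so the radius $2\Delta_j$ was rejected. By (3.2) and (3.3),
$$\rho\Delta_j^p\ge\gamma\min\{1,\ E_j+\epsilon\Delta_j\}. \tag{3.4}$$
If $\rho<\nu$, this gives $\Delta_j\ge\gamma\epsilon$, and the block has at most $C$ iterations.

Suppose that $\rho\ge\nu$, and put $W_j=E_j-\nu h_j\ge b_j\ge0$. If $b_{j+1}=1$, then $W_{j+1}\ge1$. Otherwise $R_{j+1}=R_j-\pi_j/4$. In that case (3.1), (3.3) and $\|\lambda_j\|\le\kappa^2$ give
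$$W_{j+1}\ge W_j+\tfrac34\tau_j+\left(\nu-\kappa^2-\tfrac14\right)\alpha_jh_j-C_1(1+\nu)\Delta_j^2\ge W_j+\tfrac12\tau_j.$$
By induction, $E_j\ge W_j\ge\kappa_f\epsilon\sigma_j/8$. Thus (3.4) becomes $\rho\Delta_j^p\ge\gamma\epsilon\sigma_{j+1}$. By concavity,
$$\sigma_{j+1}^{1-1/p}-\sigma_j^{1-1/p}\ge(1-1/p)\,\sigma_{j+1}^{-1/p}\Delta_j\ge\gamma(\epsilon/\rho)^{1/p}.$$
Since $\sigma_{j+1}<\epsilon$, there are at most $C\epsilon^{1-1/p}(\rho/\epsilon)^{1/p}=C(\rho\epsilon^{p-2})^{1/p}$ such iterations. □

The upper bounds can now be proved.

**Theorem 1.** *On every problem in $\mathcal P(K,D)$, Algorithm 1 is well defined, and it either stops at a first order critical point or gives $\chi_k+h_k\to0$. Moreover,*
$$N(\epsilon)\le CD\epsilon^{-2}\left(\log K+(K\epsilon^{p-2})^{1/p}\right). \tag{3.5}$$
*If it is started with $\rho_{-1}=4K+4$, then $\log K$ can be replaced by $1$.*

*Proof.* By (2.7), $h_k\le\max\{h_0,1\}$. So, by A1, all iterates are regular for some larger constant $\kappa'$. Apply Lemma 2 with $\kappa'$. At a noncritical point, $\tau+E_k\ge\kappa_f\chi_k\min\{\chi_k,\Delta\}+\rho_kh_k$, so (3.2) fails for small $\Delta$. Hence Step 2 terminates. Once (3.5) is proved, applying it with $\kappa'$ and every $\epsilon$ gives the convergence statement.

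At a regular iterate we have $\alpha_k\ge\gamma$. Indeed, if $\Delta_k>\bar\Delta/2$, this follows from (2.4). Otherwise $2\Delta_k$ was rejected, and Lemma 2 gives $\alpha_k\ge1/2$.

Fix an epoch. By (2.7), $h_k$ does not increase until it is at most $1/\rho$, and it then stays at most $1/\rho$. Until then, each regular iteration multiplies $h_k\le\kappa$ by at most $1-\gamma$ or brings it to at most $1/\rho$. The number of these regular iterations is at most
$$C\log\rho\le C\epsilon^{-1}(\rho\epsilon^{p-2})^{1/p}.$$

In the rest of the epoch, $0\le E_k\le2$. Also $R_k$ decreases by at least $\pi_k/4$ per iteration, so $\sum\pi_k\le4(D+2)$. A regular iterate with $h_k\ge\epsilon/2$ has $\pi_k\ge\gamma\epsilon$, and so there are at most $CD/\epsilon$ of these. Cover the regular iterates with $\chi_k\ge\epsilon/2$ by disjoint blocks as in Lemma 3, starting each block at the first such iterate not yet covered. There are at most $CD\epsilon^{-2}$ blocks.

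The epoch therefore contributes at most $CD\epsilon^{-2}(1+(\rho\epsilon^{p-2})^{1/p})$ to $N(\epsilon)$. The values of $\rho$ are distinct powers of two not exceeding $8K+8$, and summation gives (3.5). If $\rho_{-1}=4K+4$, there is only one epoch. □

**Theorem 2.** *Algorithm 2 is a line search method. It is convergent on every problem in $\mathcal P(K,D)$, and $N(\epsilon)\le CDK\epsilon^{-2}$.*

*Proof.* Its trial points satisfy $\|t\|=\alpha\chi$. Put $\Phi=f+\rho h-\inf f$. At a regular point,
$$\Phi(x+\alpha d)\le\Phi(x)-\alpha\left(\chi^2+\tfrac34\rho h\right)+C\rho\alpha^2(\chi^2+h^2).$$
Since $\chi,h\le\kappa$, the accepted step size is at least $\gamma(1/\rho+h)$. An iteration counted by $N(\epsilon)$ thus decreases $\Phi$ by at least $\gamma(\epsilon^2+\rho^2h^2)/\rho$.

Within an epoch $\Phi$ never increases. While $\Phi\ge2D$ we have $\rho h\ge\Phi/2$, so each counted iteration increases $1/\Phi$ by at least $\gamma/\rho$. This happens at most $C\rho$ times. After that, at most $CD\rho\epsilon^{-2}$ counted iterations remain. Summing over the epochs gives the bound.

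There are finitely many epochs, so $h_k$ is bounded. Termination of the line search and convergence follow with a larger $\kappa'$, as in Theorem 1. □

## 4 Lower bounds

The idea is as follows. Suppose that a method advances past the last nearly feasible point it has examined. We then raise $f$ in a thin unexamined layer around the feasible set, which cancels the progress of the method. A convergent method cannot allow this indefinitely. To prevent it on a curved constraint, it must take short steps.

In this section $\gamma$ and $C$ depend only on $\kappa_n$ and $q$. We take $n=2$, $m=1$, write $x=(u,v)$, and put $a=4\kappa_n$.

**4.1 Steps along a curved constraint.** Fix two smooth functions $\eta$ and $\zeta$.

- $\eta$ is supported in $[4,13]$, is convex on $(-\infty,12]$, and has $\eta''=1$ on $[5,12]$.
- $\zeta$ is even, equals $1$ on $[-1/a,1/a]$, and vanishes outside $[-2/a,2/a]$.

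For $s=\pm1$, define
$$c(u,v)=v+\delta\psi(u,v),\qquad \psi(u,v)=s\,\eta(u-sav)\zeta(v). \tag{4.1}$$
Then $c=v$ unless $2\le u\le15$. Let $C_0\ge1$ bound $\psi$, $\eta$ and their first two derivatives, and set $\delta=1/(1000aC_0)$.

Call $x$ *forward* if $g(x)$ is a positive multiple of $(-1,0)^T$ plus a multiple of $A(x)^T$. For a trial point $y$, put
$$\ell=\|t\|+\sum_i\|n_i\|,\qquad r_i=\alpha_i|c(y_{i-1})|,\qquad \xi_i=c(y_i)-(1-\alpha_i)c(y_{i-1}).$$
Thus $\xi_i$ is the linearization error on the segment from $y_{i-1}$ to $y_i$. Progress will be measured by
$$\Psi=u-a|c|.$$

**Lemma 4.** *If $x$ is forward and $y$ is a trial point at $x$, then*
$$\Psi(y)-\Psi(x)\ge\frac\ell4,\qquad |c(y)|-|c(x)|\le\frac{\Psi(y)-\Psi(x)}{125a}.$$

*Proof.* Every Jacobian is within $\delta C_0$ of $(0,1)$. Hence (2.1) gives $t_u\ge\|t\|/2$, and (2.2) gives $\|n_i\|\le ar_i/2$. Also $|\xi_i|\le2\delta C_0\|y_i-y_{i-1}\|$. Therefore
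$$|c(y)|\le|c(x)|-\sum r_i+\frac{\ell}{500a},\qquad u(y)-u(x)\ge\frac{\|t\|}2-\sum\|n_i\|.$$
Since $a\sum r_i\ge2\sum\|n_i\|$, the first assertion follows. The second follows from the first and the bound on $|c(y)|$. □

The next lemma shows that a long step cannot end at a nearly feasible point. We state it for $s=1$. The case $s=-1$ follows on replacing $(v,c)$ by $(-v,-c)$.

**Lemma 5.** *Let $s=1$, and let $x$ be forward with $u(x)\le10$ and $c(x)\ge0$. Let $y$ be a trial point at $x$ with $|c(y_i)|\le1/(4a)$ for $-1\le i\le q$. Then $c(y)\ge0$. If also $u(x)\ge6$, then $c(y)\ge\gamma\ell^p$, and when $q=0$,*
$$\gamma\ell^2\le c(y)-(1-\alpha_0)c(x)\le C\ell^2. \tag{4.2}$$

*Proof.* Let $w$ be the linear function $u-av$. All the $y_i$ lie in the strip $|v|\le1/(2a)$. On this strip $c=v+\delta\eta(w)$ and $|w-u|\le1/2$. In particular $w(y_i)\le11.5$.

If a vector $d$ satisfies $Ad=-r$ at a point of the strip, direct substitution gives
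$$(1-a\delta\eta')\,w(d)=d_u+ar,\qquad |a\delta\eta'|\le10^{-3}.$$
It follows that $w(t)\ge\|t\|/4$. If $c(y_{i-1})\ge0$, it also follows that $w(n_i)\ge\max\{r_i,\|n_i\|/2\}$, because $\|n_i\|\le ar_i/2$ and $a\ge4$. Furthermore,
$$\xi_i=\delta\int_{w(y_{i-1})}^{w(y_i)}\big(\eta'(z)-\eta'(w_*)\big)\,dz,$$
where $w_*=w(x)$ for chord corrections and $w_*=w(y_{i-1})$ for Newton corrections. By convexity and induction on $i$, we get $\xi_i\ge0$ and $c(y_i)\ge0$. The numbers $z_i=w(y_i)-w(x)$ then satisfy
$$z_{-1}=0,\qquad z_i-z_{i-1}\ge r_i,\qquad \ell/4\le z_q\le\min\{2,(1+a)\ell\}.$$

Now let $u(x)\ge6$, so that $\eta''=1$ on all the intervals concerned. Then $\xi_i=\delta(z_i^2-z_{i-1}^2)/2$ for chord corrections and $\xi_i=\delta(z_i-z_{i-1})^2/2$ for Newton corrections. This proves (4.2).

Choose $j$ with $z_j-z_{j-1}\ge z_q/(q+1)$. In both cases $c(y_j)\ge\xi_j\ge\gamma\ell^2$. For $i>j$, a chord correction gives
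$$c(y_i)\ge\left(1-\alpha_i+\tfrac12\delta z_i\alpha_i\right)c(y_{i-1})\ge\tfrac12\delta z_i\,c(y_{i-1})\ge\gamma\ell\,c(y_{i-1}).$$
A Newton correction gives
$$c(y_i)\ge(1-\alpha_i)c(y_{i-1})+\tfrac12\delta\alpha_i^2c(y_{i-1})^2\ge\tfrac18\delta\,c(y_{i-1})^2.$$
Since $\ell\le8$, we obtain $c(y)\ge\gamma\ell^p$ in both cases. □

**4.2 Construction of the problem.** Let $\epsilon\le1/20$, $D\ge1$, and $K\ge C\epsilon^{2-p}$ with $C$ sufficiently large. Fix a method of order $p$ that is convergent on all of $\mathcal P(K,D)$, and start it at $(0,0)$.

Choose a smooth function $F$ with $F(0)=0$, $|F''|\le2$ and $-2\epsilon\le F'\le-\epsilon^2$, such that
$$F'=-2\epsilon\ \text{ on }[8,8+\epsilon],\qquad F'=-\epsilon^2\ \text{ outside }[8-2\epsilon,8+3\epsilon].$$
Then $\omega\triangleq-F(40)$ lies in $[40\epsilon^2,50\epsilon^2]$. Fix also three smooth functions with values in $[0,1]$.

- $S$ is nondecreasing, with $S=0$ on $(-\infty,22]$, $S=1$ on $[27,\infty)$, and $S'\ge1/10$ on $[23,26]$.
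- $\beta=1$ on $[-1/3,1/3]$, and $\beta=0$ outside $[-1/2,1/2]$.
- $\Gamma=0$ on $(-\infty,1]$, and $\Gamma=1$ on $[2,\infty)$.

Put $\theta=C_2\epsilon^2/K$, where the absolute constant $C_2$ is fixed in Lemma 6. Because $K$ is large, $\theta\le\min\{\epsilon^2,1/(20a)\}$.

The problem is built in *stages*, each occupying an interval of length $40$ in $u$. We translate $u$ so that the current stage is $0\le u\le40$. A stage begins at the first iterate with $u\ge0$ and ends at the first iterate with $u\ge40$. We shall verify that, at its beginning,
$$|c|\le\theta\ \text{ at the current iterate, and all examined points have }u<1. \tag{4.3}$$

At that moment, let $s$ be the sign of $c$ at the current iterate, with $s=1$ if $c=0$. On $-2\le u\le42$, define $c$ by (4.1) and put $f=L+F(u)$. The *level* $L$ is $0$ in the first stage, and is afterwards determined by continuity. To the left of the first stage and to the right of the current one, $c=v$, and $f$ is bent smoothly to a constant within a further unit of length, with slope at most $\epsilon^2$ in absolute value.

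Now run the method. After iteration $k$, let $U_k$ be the maximum of $7$ and the $u$-coordinates of all examined points with $|c|\le\theta$. The stage is declared *exposed* at the first $k$ with
$$\Psi(x_k)<9\qquad\text{and}\qquad\Psi(x_{k+1})>U_k+2\theta. \tag{4.4}$$
It is declared *guarded* if an iterate with $\Psi\ge9$ is reached without this happening. At the moment of the declaration we add $\omega G$ to $f$, where
$$G=\begin{cases}S(u)+(1-S(u))\,\beta(c/\theta)\,\Gamma\big((u-U_k)/\theta\big)&\text{if exposed},\\[2pt] \big(S(u)-S(u-5)\big)\big(1-\beta(c/\theta)\big)&\text{if guarded}.\end{cases}$$
For $u\ge32$, $G$ equals $1$ in the first case and $0$ in the second. Hence the next level is $L$ after an exposed stage and $L-\omega$ after a guarded one. We stop at the end of the $M$-th guarded stage, where $M=\lfloor D/\omega\rfloor-2\ge D/(100\epsilon^2)$.

**Lemma 6.** *Every problem arising in the construction belongs to $\mathcal P(K,D)$, and no modification changes the data near a point already examined. Every stage ends, (4.3) holds, and all iterates within the stages satisfy $\chi+h\ge\theta/4$. Finally, $M$ guarded stages are completed.*

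*Proof.* Assumption A1 holds with bounds that do not depend on the number of stages. The values of $f$ lie in $[-(M+1)\omega,\omega]$, which gives A3. There is an absolute constant $C_3$ with $\|\nabla G\|\le C_3/\theta$. So $|\lambda|\le2\|g\|\le4\epsilon+100C_3\epsilon^2/\theta$, and A2 holds with $C_2=200C_3$.

Consider a stage that satisfies (4.3), as the first one does. Its initial definition changes the problem only where $u\ge2$. We follow the run through the stage.

*The part $u<20$.* Before the declaration all iterates are forward. After it, they remain forward as long as $u<22$. In the guarded case this holds because $G=0$ there. In the exposed case, (4.4) and Lemma 4 show inductively that $u\ge\Psi>U_k+2\theta$, so that locally $f=L+F(u)+\omega\beta(c/\theta)$.

Thus $\Psi$ does not decrease until the first iterate $\bar x$ with $u\ge20$. Up to that moment all trial points have $-1/20\le\Psi\le21$. Lemma 4 therefore gives
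$$|c|\le\theta+\frac{22}{125a}\le\frac1{4a},\qquad u-\frac14\le\Psi\le u \tag{4.5}$$
at all these points.

In particular, every point examined before the declaration has $u<11$. In the exposed case, each such point also has $u\le U_k$ or $|c|>\theta$. Hence $G$ vanishes near each of them.

*The part after $\bar x$.* As long as the iterates have $u\ge19$, we have $c=v$ at their trial points. Then $t$ is horizontal, $|c|$ does not increase, and $\|n_i\|\le\kappa_nr_i$. The normal parts of all accepted steps have total length at most $\kappa_n|c(\bar x)|\le1/16$. A tangential step can point to the left only at an iterate with $u\ge22$, and the next iterate then has $u\ge21$. By induction, all later iterates of the stage have $u\ge20-1/16$.

*The residual.* At each iterate, either $|c|\ge\theta/4$, or $f-F$ is locally constant and $\chi\ge\epsilon^2/2$. So $\chi+h\ge\theta/4$. If the stage never ended, the method would fail to converge on the current problem, which belongs to $\mathcal P(K,D)$.

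*The end of the stage.* Suppose that $|c|>\theta$ at the first iterate with $u\ge40$. Then $|c|>\theta$ at all iterates from $\bar x$ to that one. At those with $23\le u\le26$ we have $\partial f/\partial u=-\epsilon^2+\omega S'>0$, and so $t_u\le0$. The last entry into this interval before it is crossed lands at $u<24$. From there $u$ can increase by at most $1/16$, so the interval cannot be crossed. This contradiction proves (4.3) for the next stage.

If fewer than $M$ stages were guarded, the construction would continue forever. It would define a smooth problem in $\mathcal P(K,D)$ on which all iterates have $\chi+h\ge\theta/4$. This again contradicts convergence. □

It remains to count the iterations in a guarded stage.

**Lemma 7.** *A guarded stage contains at least $\gamma(K\epsilon^{p-2})^{1/p}$ regular iterates with $\chi\ge\epsilon$. For a line search method it contains at least $\gamma K$.*

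*Proof.* Every iterate with $u\in[8,8+\epsilon]$ is regular and has $\chi\ge\epsilon$, because $f=L+F(u)$ on the unit ball around it. By symmetry let $s=1$. By (4.5) and Lemma 5, $c\ge0$ at all iterates of the stage up to the declaration. Write $\ell_i$ for the value of $\ell$ in the accepted step of iteration $i$.

Consider an iteration $k$ with $\Psi(x_k)<9$ and $u(x_{k+1})\ge8$. Since (4.4) fails, $U_k\ge\Psi(x_{k+1})-2\theta>7$. So $U_k=u(y)$ for a trial point $y$ at some $x_j$, $j\le k$, with $|c(y)|\le\theta$ and $6\le u(x_j)\le10$. By Lemma 5, $y$ has $\ell\le C\theta^{1/p}$. Hence $\|y-x_j\|$ and $c(x_j)$ are at most $C\theta^{1/p}$, and
$$\Psi(x_{k+1})-\Psi(x_j)\le u(y)+2\theta-u(x_j)+a\,c(x_j)\le C\theta^{1/p}.$$
Lemma 4 now gives
$$\ell_j+\dots+\ell_k\le C\theta^{1/p}\le\epsilon/8, \tag{4.6}$$
where the last inequality uses the lower bound on $K$. The interval $[8,8+\epsilon]$ is therefore crossed in steps of length at most $C\theta^{1/p}$. It contains at least $\gamma\epsilon\theta^{-1/p}\ge\gamma(K\epsilon^{p-2})^{1/p}$ iterates.

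Now consider a line search method, for which $p=2$. Let $x_{k_2}$ be the first iterate with $u>8+3\epsilon/4$, and let $x_{k_1}$ be the last earlier iterate with $u<8+\epsilon/4$. For $k_1\le k<k_2$, take $j$ and $y$ as above.

By (4.6), $u(x_j)\in[8,8+\epsilon]$, so $\chi_j\ge\epsilon$. By (2.3), the trial point $y$ has $\alpha_0\le C\sqrt\theta/\epsilon\le1/2$, since $K$ is large. Then (4.2) gives $c(x_j)\le2\theta$. Using (4.2) and (4.6) again, we obtain
$$c(x_{k+1})\le2\theta+C(\ell_j^2+\dots+\ell_k^2)\le C\theta.$$

For $k_1<k<k_2$, the accepted step has $\alpha_0\le\kappa_n\ell_k/\epsilon$. So (4.2) yields
$$\gamma\ell_k^2\le c(x_{k+1})-c(x_k)+C\theta\ell_k/\epsilon.$$
Let $J=k_2-k_1-1$ be the number of these indices. The sum $\Lambda$ of their $\ell_k$ is at least $3\epsilon/8$. Summation and the Cauchy–Schwarz inequality give
$$\gamma\Lambda^2/J\le C\theta+C\theta\Lambda/\epsilon\le C\theta\Lambda/\epsilon.$$
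Hence $J\ge\gamma\epsilon^2/\theta\ge\gamma K$. □

Lemmas 6 and 7 give the main result.

**Theorem 3.** *There are constants $\gamma,C>0$, depending only on $q$ and $\kappa_n$, such that the following holds. Let $D\ge1$, $0<\epsilon\le1/20$ and $K\ge C\epsilon^{2-p}$. For every method of order $p$ that is convergent on all of $\mathcal P(K,D)$, there is a $C^\infty$ problem in $\mathcal P(K,D)$, with $n=2$, $m=1$ and a feasible starting point, on which*
$$N(\epsilon)\ge\gamma D\epsilon^{-2}(K\epsilon^{p-2})^{1/p}.$$
*For a line search method, there is such a problem with $N(\epsilon)\ge\gamma DK\epsilon^{-2}$. The method may know $K$, $D$ and $\epsilon$. The required iterations all occur before the residual first falls below $\gamma\epsilon^2/K$.*

*Proof.* There are $M\ge D/(100\epsilon^2)$ guarded stages, and Lemma 7 applies to each. The last assertion follows from $\chi+h\ge\theta/4$. □

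Together with Theorems 1 and 2, this establishes the table in Section 1.

**4.3 The $h$-set.** The method of [19] keeps a finite list of bounds on $\frac12\|c\|^2$. We use three of its properties.

1. Every accepted step from a point where the reduced gradient of its model vanishes replaces the largest entry. The new entry is a convex combination of the values of $\frac12\|c\|^2$ at the two ends of the step.
2. At any time, the largest entry bounds $\frac12\|c\|^2$ at all later iterates [19, Lemma 2].
3. Every step $d$ satisfies $\|c+Ad\|\le\|c\|$.

**Proposition 1.** *Run Algorithm 1 of [19] with $B_k=I$, maximal radius at most $1/2$, exact minimum-norm normal steps, and exact null space tangential steps. There are $K_0$ and $D_0$ such that, for every $J$, some problem in $\mathcal P(K_0,D_0)$ makes the algorithm either fail to converge or have $N(1/2)\ge J$.*

*Proof.* Let $c=V(v)+\delta\eta(u)$ and $f=F_0(u)$, with smooth $V$ and $F_0$ chosen as follows.

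- $V(0)=0$, $3/4\le V'\le5/4$, $|V''|\le1$, and $V''>0$ on $[-1,1]$.
- $F_0'(0)=0$, $F_0'<0$ on $(0,1]$, $F_0'=-1$ on $[1,20]$, and $F_0$ is constant outside $[-1,22]$.

Start at $(0,1/2)$. All tangential steps vanish. By convexity, all examined points have the form $(0,v)$ with $v>0$, and $v_k$ does not increase. If the algorithm converges, then $v_k\to0$, and by Property 1 the largest entry tends to zero.

Given a small $\vartheta>0$, wait until the largest entry is at most $\vartheta^2/2$. Let $v_*>0$ be the least value of $v$ examined so far. Subtract $\mu_0\beta(v/v_*)\arctan u$ from $f$, with $\mu_0>0$ so small that this term and its first two derivatives are below $1/100$. The past run is unchanged, and the problem stays in a fixed class $\mathcal P(K_0,D_0)$.

The iterates keep $u\ge0$, since for $0\le u\le4$ normal steps are vertical and tangential steps do not point to the left. The strip $0\le u\le19$ now contains no critical point, and the residual is bounded away from zero on it. So a convergent run must cross $8\le u\le9$, where its iterates are regular and have $\chi\ge1/2$.

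By Property 2, $|c|\le\vartheta$ during this crossing. By convexity and Property 3, each accepted step $d$ from $6\le u\le10$ satisfies
$$\tfrac12\delta d_u^2\le c(x+d)-c(x)-A(x)d\le2\vartheta.$$
The crossing thus involves at least $\frac12\sqrt{\delta/\vartheta}-1$ iterates in $8\le u\le9$. This exceeds $J$ for small $\vartheta$. □

## 5 Conclusions

For deterministic methods with the steps of Section 2.1, the slowdown usually blamed on the penalty parameter is partly a cost of global convergence itself. With line search steps the full factor $K$ is unavoidable. With separately scaled normal and tangential steps the best factor is $\sqrt K$, and Algorithm 1 attains it. A fixed number of corrections lowers the exponent of $K$ but leaves it positive.

The scope of these results should be kept in mind. The quantity $N(\epsilon)$ counts accepted steps at regular points over the whole run. It is not the time to the first $\epsilon$-critical point. The lower bound requires convergence on all of $\mathcal P(K,D)$, without an assumption that the iterates are bounded. It does not cover randomized methods, methods that return to an earlier iterate as the watchdog technique [3] does, or methods that make an unlimited number of restoration steps before deciding on a step. We have not tested Algorithm 1 numerically.
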